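# On collision of multiple eigenvalues for Gaussian matrix processes with unequal Hurst indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric and complex Hermitian $d\times d$ matrices whose entries are independent Gaussian random fields, each satisfying the usual two-point conditions with its own Hurst indices. For $2\le k\le d$ we determine when $k$ eigenvalues collide with positive probability, and we find the Hausdorff dimension that the set of collision times then has with positive probability. The critical case uses one more condition, which fractional Brownian motions and sheets satisfy. The threshold is given by minimum-weight bases of a matroid on the entries. As a consequence, a graph with enough vertices and edges is generically rigid in $\mathbb R^r$ if and only if an explicit matrix of fractional Brownian motions has $k$-fold collisions with positive probability.

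## 1. Introduction

### 1.1. Background and the main results

This paper takes up a question suggested by the work of Song, Xiao and Yuan [18] on the times at which several eigenvalues of a Gaussian matrix process coincide.

Fix $2\le k\le d$ and a compact interval $I\subset\mathbb R_+^N$ with non-empty interior. We consider real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) $d\times d$ matrices, and we identify them with vectors in $\mathbb R^E$. For $\beta=1$, the set $E$ consists of the positions $ij$ with $i\le j$. For $\beta=2$, each position with $i<j$ contributes two coordinates, its real and imaginary parts.

Let $\{\xi_e:e\in E\}$ be independent, centered, continuous Gaussian random fields on $I$, and let $A\in\mathbb R^E$ be deterministic. Put
$$
Y(t)=A+(\xi_e(t))_{e\in E},\qquad 
\mathcal C_k=\{t\in I:\ Y(t)\text{ has an eigenvalue of multiplicity at least }k\}.
$$
A $k$-fold eigenvalue imposes $m$ conditions on a matrix, where
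$$
m=\tfrac12(k+2)(k-1)\ \text{ if }\beta=1,\qquad m=k^2-1\ \text{ if }\beta=2.
$$

The eigenvalues in Dyson's Brownian model [7] do not collide. Nualart and Pérez-Abreu [16] extended this to fractional Brownian entries of index $H>1/2$, and Jaramillo and Nualart [12] found the threshold for $k=2$. For entries with common indices $(H_1,\dots,H_N)$, it was proved in [18] that $\mathbb P(\mathcal C_k\ne\emptyset)$ is positive if $\sum_j1/H_j>m$ and zero if $\sum_j1/H_j<m$. The dimension of $\mathcal C_k$ was also computed there.

Lee, Song, Xiao and Yuan [14] settled the case of equality under further assumptions, and Yuan [21] treated simultaneous collisions and singular values. Recent progress on critical polarity of points is due to Hakiki, Lee and Xiao [11]. In all these works the underlying fields are equally rough. We ask:

> If each entry has its own Hurst indices, which entries decide whether $k$ eigenvalues collide?

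One might guess that the $m$ roughest entries decide, in analogy with level sets of Gaussian vector fields [4]. We shall see that this is correct for double collisions once $d\ge4$, but false for triple collisions. The positions of the rough entries matter, and they matter through the combinatorics of rigid frameworks. Hitting estimates for fields with unequal components are available in terms of anisotropic capacities and Hausdorff measures (see, e.g., [15]). To our knowledge, the collision problem has not been studied in this setting.

Let $H_{e,j}\in(0,1)$ and $\rho_e(s,t)=\max_j|s_j-t_j|^{H_{e,j}}$. We impose the conditions of [12, 18] on each entry separately: there are constants $c,C>0$ such that, for all $e\in E$ and $s,t\in I$,

**(A1)** $\ \mathbb E[\xi_e(t)^2]\ge c$ and $\mathbb E[(\xi_e(s)-\xi_e(t))^2]\le C\rho_e(s,t)^2$;

**(A2)** $\ \mathrm{Var}[\xi_e(t)\mid\xi_e(s)]\ge c\rho_e(s,t)^2$.

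In the critical case only, we also assume

**(A3)** for all $e\in E$ and $t,u\in I$, $\ \mathbb E[(\xi_e(s)-\xi_e(t))\xi_e(u)]=o(\rho_e(s,t))$ as $s\to t$.

Fractional Brownian motions (if $0\notin I$) and fractional Brownian sheets (if $I\subset(0,\infty)^N$) satisfy (A1) and (A2); see [18]. They also satisfy (A3), because their covariances are Hölder continuous of order $\min(2H_{e,j},1)>H_{e,j}$ in the $j$-th variable.

For a $k$-dimensional subspace $L$ of $\mathbb R^d$ or $\mathbb C^d$, let $\mathcal N_L\subset\mathbb R^E$ be the $m$-dimensional space of matrices with trace zero and range in $L$. For $F\subset E$ define
$$
\nu(F)=\min_L\ \dim\{\Omega\in\mathcal N_L:\ \Omega_e=0\text{ for all }e\notin F\}.\tag{1.1}
$$
For $a\in[0,\infty)^N$ put $|a|=\sum_ja_j$ and $w_e(a)=\min_ja_jH_{e,j}$, and let
$$
\Phi(a)=\int_0^\infty\nu(\{e:w_e(a)>h\})\,dh,\qquad 
D=\inf_{a\in[1,\infty)^N}\big(|a|-\Phi(a)\big).\tag{1.2}
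$$

**Theorem 1.1.** *Let $\beta\in\{1,2\}$ and assume (A1) and (A2).*

*(i) If $D<0$, or if $D=0$ and (A3) holds, then $\mathcal C_k=\emptyset$ almost surely.*

*(ii) If $D>0$, then $\mathbb P(\mathcal C_k\neq\emptyset)>0$.*

*(iii) If $D>0$, then $\dim_{\rm H}\mathcal C_k\le D$ almost surely, and equality holds with positive probability.*

For fractional Brownian entries the criterion involves a single number.

**Corollary 1.1.** *Let $0\notin I$, let $\xi_e$ be a fractional Brownian motion of index $H_e$, and put*
$$
\Theta_k=\int_0^1\nu(\{e:H_e>h\})\,dh .
$$

*(i) $\mathbb P(\mathcal C_k\ne\emptyset)>0$ if and only if $\Theta_k<N$.*

*(ii) If $\Theta_k<N$, then $\dim_{\rm H}\mathcal C_k=N-\Theta_k$ with positive probability.*

*(iii) If $H_e=H_{ij}=H_{ji}$ depends only on the position and is non-decreasing in $i$ and in $j$, then*
$$
\Theta_k=\sum_{i<k}H_{ii}+\beta\sum_{i<j\le k}H_{ij}.
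$$

To describe the real case further we need a notion from rigidity theory. Let $\Gamma$ be a graph whose vertices are placed at points $q_i\in\mathbb R^r$ with algebraically independent coordinates. A *stress* is a real symmetric matrix $\omega$ that vanishes at non-adjacent pairs $i\ne j$ and satisfies
$$
\sum_j\omega_{ij}=0,\qquad\sum_j\omega_{ij}q_j=0\qquad\text{for every vertex }i.
$$
Let $\sigma_r(\Gamma)$ be the dimension of the space of stresses. The facts that we use about it are listed in Section 5.1.

**Theorem 1.2.** *Let $\beta=1$, in the setting of Corollary 1.1.*

*(i) If $d\ge3$, then $\Theta_2$ is the sum of the two smallest of the numbers $H_{ij}$, $i\le j$.*

*(ii) If $d\ge6$, then $\Theta_3$ is the smallest sum of the $H_{ij}$ over five positions $i\le j$ of which no four share an index.*

*(iii) Let $r=d-k-1\ge0$. If $F$ consists of the diagonal and the edges of a graph $\Gamma$ on $\{1,\dots,d\}$, then $\nu(F)=\sigma_r(\Gamma)-1$ if some stress has a non-zero diagonal entry, and $\nu(F)=\sigma_r(\Gamma)$ otherwise.*

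*(iv) Let $r=d-k-1\in\{0,1,2\}$, and suppose that $\min_iH_{ii}\ge\max_{i<j}H_{ij}$. Give the edge $ij$ of $K_d$ the weight $H_{ij}$. Let $T$ be empty if $r=0$, a heaviest spanning tree if $r=1$, and a heaviest spanning Laman graph if $r=2$. Then $\Theta_k$ is the sum of the weights of the edges outside $T$, with one largest term omitted.*

Generic rigidity in any dimension is therefore a special case of the collision problem.

**Corollary 1.2.** *Let $r\ge1$, and let $\Gamma$ be a graph with $v\ge r+1$ vertices and $rv-\binom{r+1}2+b$ edges, where $b\ge0$. In Corollary 1.1 take $\beta=N=1$, $d=v+r+2$ and $k=v+1$, and set*
$$
H=\frac{3}{2m(b+2)},\qquad H'=H+\frac1{b+2}.
$$
*Assign the index $H'$ to the diagonal and to the edges of the disjoint union $\Gamma\sqcup K_{r+2}$, and the index $H$ to all other entries. Then $\mathbb P(\mathcal C_k\neq\emptyset)>0$ if and only if $\Gamma$ is generically rigid in $\mathbb R^r$.*

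For complex Hermitian matrices we obtain the following.

**Theorem 1.3.** *Let $\beta=2$, in the setting of Corollary 1.1.*

*(i) If $d\ge4$, then $\Theta_2$ is the sum of the three smallest $H_e$.*

*(ii) Suppose that the diagonal entries and the real parts have index $H$, and that the imaginary parts have index $H'$. With $p=(2k-d)_+$,*
$$
\Theta_k=\begin{cases}(k^2-1)H+(H'-H)\,\tfrac{p(p-1)}2,&H\le H',\\[2pt] (k^2-1)H'+(H-H')\big(\tfrac{p(p+1)}2-1\big)_+,&H\ge H'.\end{cases}
$$
*In particular, if $d\ge2k-1$, the larger of the two indices has no effect.*

**Remark 1.1.** If $H_{e,j}=H_j$ with $H_1\le\dots\le H_N$, then $\Phi(a)=m\min_ja_jH_j$. It suffices to take $a_j=\max(1,u/H_j)$ with $u\ge H_1$ in (1.2), and minimizing over $u$ gives the thresholds and dimension formulas of [18]. The critical case for fractional Brownian motions and sheets is then that of [14]. Our proof does not need the decomposition into independent frequency bands assumed there. We do not address whether (A3) can be removed.

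**Remark 1.2.** Start from a real symmetric Brownian matrix with $d\ge6$, and lower some indices to $H<1/2$. Changing any single entry produces double collisions, since $\Theta_2=H+1/2$. Changing five diagonal entries produces triple collisions when $H<1/5$. Changing a whole row and its column never does, however small $H$ is, since then $\Theta_3=3H+1$.

**Remark 1.3.** In the anisotropic case there need not be any $m$ entries that account for the collisions. Take $\beta=1$, $k=3$, $N=2$, $d\ge10$ and fractional Brownian sheets. Give five diagonal entries the indices $(\frac38,\frac78)$, five other diagonal entries $(\frac78,\frac38)$, and all remaining entries $(\frac78,\frac78)$. By (1.3) and Lemma 3.1 below, $\Phi(a)=\frac{15}8\min(a_1,a_2)$. Hence $D=1/8$ and triple collisions occur.

However, any five entries have $\sum w_e(a)\ge81/8>|a|$ for $a=(7,3)$ or for $a=(3,7)$. By the proof of Lemma 2.3, they almost surely never take five prescribed values at the same time.

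The main step of the proof is to order the entries by smoothness and to decompose the set of degenerate matrices cylindrically in that order. Each constrained entry then depends only on entries that are at least as smooth. The moment estimates follow the pattern of [2]. The critical case adapts Talagrand's covering argument [19] and the conditioning used in [5, 14].

The weighted count (1.2) resembles Gromov's dimension formula for submanifolds of Carnot–Carathéodory spaces [9]. Without the trace condition, the matroid behind (1.1) for $\beta=1$ is the symmetric power matroid of Brakensiek, Dhar, Gao, Gopi and Larson [3]. Its relation to rigidity is known from [3] and from Gross and Sullivant [10], and Theorem 1.2(iii) adapts that relation to an unknown eigenvalue.

### 1.2. Notations and preliminaries

We write $\iota=\sqrt{-1}$, $\mathrm{Leb}$ for Lebesgue measure, and $\operatorname{osc}_Jf=\sup_{s,t\in J}|f(s)-f(t)|$. For $F\subset E$, the projection of $x\in\mathbb R^E$ on $\mathbb R^F$ is $\pi_Fx=x_F$. The constants $c,C$ may change from line to line.

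Call $L$ *generic* if it attains the minimum in (1.1) for every $F$. A linear system that depends analytically on a point of a connected manifold has maximal rank on an open dense set. Hence generic subspaces form an open dense set.

For generic $L$, linear independence of the functionals $\Omega\mapsto\Omega_e$ on $\mathcal N_L$ defines a matroid on $E$, in which $R\subset E$ has rank $m-\nu(E\setminus R)$. Thus a *basis* is a set $B$ of $m$ coordinates with $\nu(E\setminus B)=0$.

In any matroid, a basis of minimum weight meets each set $\{e:w_e\le h\}$ in as many elements as the rank of that set. The same holds for a basis of maximum weight and the sets $\{e:w_e>h\}$. This is the greedy property [17, Section 1.8]. Since $\sum_{e\in B}w_e=\int_0^\infty|B\cap\{w>h\}|\,dh$, it follows that
$$
\Phi(a)=\min_{B\text{ basis}}\sum_{e\in B}w_e(a),\qquad\Theta_k=\min_{B\text{ basis}}\sum_{e\in B}H_e.\tag{1.3}
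$$
In particular, $\Phi$ is continuous and homogeneous of degree one, and it vanishes when $\min_ja_j=0$.

## 2. The collision criterion: proof of Theorem 1.1

Let $\mathcal S\subset\mathbb R^E$ be the set of matrices with an eigenvalue of multiplicity at least $k$. We first relate its coordinate projections to the bases.

**Lemma 2.1.** *(i) If $\pi_{E\setminus B}(\mathcal S)$ has non-empty interior, then $B$ contains a basis.*

*(ii) There is a probability measure $\kappa$ with compact support in $\mathcal S$ whose image under $\pi_{E\setminus B}$ has a bounded density for every basis $B$.*

*Proof.* Let $M=SO(d)\times\mathbb R^{d-k+1}$ if $\beta=1$, and $M=U(d)\times\mathbb R^{d-k+1}$ if $\beta=2$. Then $\mathcal S=G(M)$, where
$$
G(U,u)=U\operatorname{diag}(u_1,\dots,u_{d-k},u_{d-k+1},\dots,u_{d-k+1})U^*.
$$
Let $L$ be the span of the last $k$ columns of $U$. The set $M_0$ on which $L$ is generic and the $u_i$ are distinct is open and dense.

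Fix $z=(U,u)\in M_0$ and put $x=G(z)$. Varying $U$ gives the tangent vectors $Kx-xK$ with $K^*=-K$. A matrix $\Omega\in\mathbb R^E$ is orthogonal to all of them, for the trace inner product, if and only if it commutes with $x$. This means that $U^*\Omega U$ is block diagonal, with blocks of sizes $1,\dots,1,k$. Orthogonality to the variations of $u$ says that each block has trace zero. So the orthogonal complement of the range of $dG(z)$ is $\mathcal N_L$.

The coordinate axes of $\mathbb R^E$ are orthogonal for this inner product. Therefore $\pi_F\circ G$ is a submersion at $z$ if and only if $\nu(F)=0$.

In (i) we may assume $B\ne E$. By Sard's theorem, $\pi_{E\setminus B}\circ G$ is a submersion at some point, hence on an open set, which meets $M_0$. Thus $\nu(E\setminus B)=0$, and $B$ has rank $m$.

For (ii), fix $z\in M_0$. For each basis $B$ there is a chart around $z$ in which $\pi_{E\setminus B}\circ G$ is a linear projection. Take a smooth probability density with compact support in the intersection of these finitely many charts, and let $\kappa$ be its image under $G$. ∎

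The next lemma covers all of $\mathcal S$, including its singular points, by graphs that respect the order of smoothness.

**Lemma 2.2.** *Let $w\in(0,\infty)^E$. Then $\mathcal S$ is covered by countably many sets*
$$
\{x:\ x_e=g_e(x_{E\setminus B})\text{ for all }e\in B\},\tag{2.1}
$$
*where $B$ contains a basis and, with a constant depending on the set,*
$$
|g_e(x)-g_e(y)|\le C\sum_{f\notin B,\ w_f\ge w_e}|x_f-y_f|\qquad(x,y\in\mathbb R^{E\setminus B}).\tag{2.2}
$$

*Proof.* The set $\mathcal S=G(M)$ is semi-algebraic by the Tarski–Seidenberg theorem. Order $E$ so that $w_e$ is non-increasing, and apply Lemma 5.1. Each cell is a $C^1$ graph over a non-empty open set $O\subset\mathbb R^{E\setminus B}$, so $B$ contains a basis by Lemma 2.1(i). The function giving $x_e$ involves only coordinates $f$ with $w_f\ge w_e$.

Write $O$ as a countable union of compact rectangles. On each of them (2.2) holds. Extend $g_e$ from the rectangle by composing it with the nearest-point projection. This projection acts coordinatewise, so (2.2) is preserved. ∎

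For the next two lemmas, fix $a\in[1,\infty)^N$ and write $w_e=w_e(a)$. The *boxes of generation $n$* are the closed intervals obtained by cutting the $j$-th side of $I$ into $2^{\lceil a_jn\rceil}$ equal parts, for each $j$. The generations are nested. A box $J$ of generation $n$ has volume comparable to $2^{-n|a|}$ and diameter at most $C2^{-n}$.

For $0<\varepsilon\le1$, cutting the $j$-th side of $J$ into $\lceil\varepsilon^{-1/H_{e,j}}\rceil$ parts gives pieces on which $\rho_e\le C\varepsilon2^{-nw_e}$. Hence Lemma 5.2 applies to $2^{nw_e}\xi_e$ on $J$, with constants independent of $J$ and $n$. Put
$$
R_J=\max_{e\in E}2^{nw_e}\operatorname{osc}_J\xi_e .
$$
Using also the independence of the entries, we obtain
$$
\sup_J\mathbb E[R_J^p]<\infty\quad(p\ge1),\qquad\inf_J\mathbb P(R_J\le\eta)>0\quad(\eta>0).\tag{2.3}
$$

For a set of the form (2.1), define
$$
Z_e(t)=Y_e(t)-g_e(Y_{E\setminus B}(t)),\qquad\mathcal T=\{t\in I:Z_e(t)=0\text{ for all }e\in B\}.
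$$
Countably many such sets $\mathcal T$ cover $\mathcal C_k$, so it suffices to bound each of them. By (2.2) and (1.3),
$$
\operatorname{osc}_JZ_e\le CR_J2^{-nw_e}\quad(e\in B),\qquad\sum_{e\in B}w_e\ge\Phi(a).\tag{2.4}
$$

**Lemma 2.3.** *If $|a|<\Phi(a)$, then $\mathcal C_k=\emptyset$ a.s. Otherwise $\dim_{\rm H}\mathcal C_k\le|a|-\Phi(a)$ a.s.*

*Proof.* Let $\eta>0$, and fix a point $t_J$ in each box $J$ of generation $n$. If $\mathcal T$ meets $J$, then either $R_J>2^{n\eta}$, or $|Z_e(t_J)|\le C2^{-n(w_e-\eta)}$ for all $e\in B$.

Given $Y_{E\setminus B}$, the variables $Z_e(t_J)$ are independent and Gaussian, with variances bounded below. Using (2.4), and (2.3) with $p$ large, we get
$$
\mathbb P(\mathcal T\cap J\ne\emptyset)\le C2^{-n(\Phi(a)-\eta|B|)}.
$$
So the expected number of boxes of generation $n$ that meet $\mathcal T$ is at most $C2^{n(|a|-\Phi(a)+\eta|B|)}$.

If $|a|<\Phi(a)$, this tends to zero for small $\eta$. Otherwise, Fatou's lemma shows that $\mathcal T$ a.s. has zero $\gamma$-dimensional Hausdorff measure for each $\gamma>|a|-\Phi(a)+\eta|B|$. Now let $\eta\downarrow0$. ∎

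**Lemma 2.4.** *If $|a|=\Phi(a)$ and (A3) holds, then $\mathcal C_k=\emptyset$ a.s.*

*Proof.* Almost every $t\in I$ lies in a unique box $J_n(t)$ of each generation. We first show that, for such $t$,
$$
\liminf_{n\to\infty}R_{J_n(t)}=0\quad\text{a.s.}\tag{2.5}
$$
Orthonormalize the variables $\xi_e(u)$, with $u$ in a countable dense subset of $I$. This gives independent standard normal variables $\zeta_{e,i}$. Each function $\varphi_{e,i}(s)=\mathbb E[\xi_e(s)\zeta_{e,i}]$ is a finite linear combination of covariance functions. By (A3),
$$
2^{nw_e}\operatorname{osc}_{J_n(t)}\varphi_{e,i}\to0.
$$
The lower limit in (2.5) is therefore unchanged if each $\xi_e$ is replaced by $\xi_e-\sum_{i\le l}\zeta_{e,i}\varphi_{e,i}$. Up to null sets, this field is measurable with respect to $\{\zeta_{e,i}:i>l\}$. By Kolmogorov's zero-one law, the lower limit is a.s. constant. By (2.3), for every $\eta>0$ there is positive probability that $R_{J_n(t)}\le\eta$ infinitely often. So the constant is zero.

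Next let $I_0$ be a box of generation $n_0$, fix $t_0\in I_0$, and put
$$
\psi_e(t)=\frac{\mathbb E[\xi_e(t)\xi_e(t_0)]}{\mathbb E[\xi_e(t_0)^2]} .
$$
By (A1), we can choose $n_0$ so that $\psi_e\ge1/2$ on $I_0$ for every such box and every $e$. Define $W:I_0\to\mathbb R^B$ by
$$
W_e(t)=\xi_e(t_0)-\frac{Z_e(t)}{\psi_e(t)}
=\frac{g_e(Y_{E\setminus B}(t))-A_e-\big(\xi_e(t)-\psi_e(t)\xi_e(t_0)\big)}{\psi_e(t)} .
$$
The second expression shows that $W$ is independent of the vector $\xi_B(t_0)$, which has a density. Moreover, $\mathcal T$ meets $I_0$ if and only if $\xi_B(t_0)\in W(I_0)$. It remains to prove that $\mathrm{Leb}(W(I_0))=0$ a.s.

For a box $J\subset I_0$ of generation $n$, set $R'_J=R_J+\max_e2^{nw_e}\operatorname{osc}_J\psi_e$. The added term is bounded by (A1) and tends to zero along $J_n(t)$ by (A3). So $R'_J$ has uniformly bounded moments and satisfies (2.5).

By (2.4), $\operatorname{osc}_JW_e\le\Xi R'_J2^{-nw_e}$, where $\Xi=C(1+\max_{e\in B}\sup_{I_0}|Z_e|)$ is finite. Since $\sum_{e\in B}w_e\ge|a|$,
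$$
\mathrm{Leb}(W(J))\le C(\Xi R'_J)^{|B|}\,\mathrm{Leb}(J).
$$
Let $\tau(t)$ be the first $n\ge n_0$ with $R'_{J_n(t)}\le\eta$. For fixed $n\ge n_0$, the boxes $J_{\tau(t)\wedge n}(t)$ form a finite non-overlapping cover of $I_0$. Therefore
$$
\mathrm{Leb}(W(I_0))\le C\,\Xi^{|B|}\Big(\eta^{|B|}\mathrm{Leb}(I_0)+\int_{I_0}(R'_{J_n(t)})^{|B|}\mathbf 1_{\{\tau(t)>n\}}\,dt\Big).
$$
By the Cauchy–Schwarz inequality, the integral has expectation at most $C\int_{I_0}\mathbb P(\tau(t)>n)^{1/2}dt$. This tends to zero by (2.5). Letting $n\to\infty$ along a subsequence and then $\eta\downarrow0$ completes the proof. ∎

For the lower bound, it matters that the single measure $\kappa$ works for all bases. This lets us choose the basis according to the direction of $t-s$.

**Lemma 2.5.** *If $D>0$, then $\mathbb P(\dim_{\rm H}\mathcal C_k\ge D)>0$.*

*Proof.* Shrinking $I$, we may assume that its sides have length at most one. For $0<\varepsilon\le1$, let $\phi_\varepsilon$ be the centered Gaussian density on $\mathbb R^E$ with covariance $\varepsilon^2\mathrm{Id}$. Define
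$$
f_\varepsilon(t)=\int\phi_\varepsilon(Y(t)-x)\,\kappa(dx),\qquad\mu_\varepsilon(dt)=f_\varepsilon(t)\,dt\ \text{ on }I.
$$
By (A1) and the compactness of the support of $\kappa$, we have $\mathbb E\mu_\varepsilon(I)\ge c$.

Fix $s\ne t$ and put $\delta_e=\max(\rho_e(s,t),\varepsilon)$. Add independent $N(0,\varepsilon^2)$ variables to $Y_e(s)$ and $Y_e(t)$. By (A1) and (A2), the resulting pair has covariance determinant at least $c\delta_e^2$, and its difference is centered with variance at most $C\delta_e^2$. Its density at $(x_e,y_e)$ is thus at most $C\delta_e^{-1}\exp(-c(x_e-y_e)^2/\delta_e^2)$. Consequently,
$$
\mathbb E[f_\varepsilon(s)f_\varepsilon(t)]\le C\iint\prod_{e\in E}\delta_e^{-1}\exp\Big(-\frac{c(x_e-y_e)^2}{\delta_e^2}\Big)\kappa(dy)\kappa(dx).
$$
Given a basis $B$, bound the exponentials with $e\in B$ by one. The product over $e\notin B$ has bounded integral with respect to $\kappa(dy)$, by Lemma 2.1(ii). Hence
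$$
\mathbb E[f_\varepsilon(s)f_\varepsilon(t)]\le C\min_{B\text{ basis}}\prod_{e\in B}\rho_e(s,t)^{-1}.
$$
If $|s_j-t_j|=\exp(-a_j)$, then $\rho_e(s,t)=\exp(-w_e(a))$, and the minimum equals $\exp\Phi(a)$ by (1.3). Changing variables gives, for $0\le\gamma<D$,
$$
\mathbb E\iint\frac{\mu_\varepsilon(ds)\mu_\varepsilon(dt)}{\|s-t\|^\gamma}
\le C\int_{(0,\infty)^N}\exp\big(-\big[\,|a|-\Phi(a)-\gamma\min_ja_j\big]\big)\,da.\tag{2.6}
$$
The bracket is continuous and homogeneous of degree one. It is at least $(D-\gamma)\min_ja_j$ when $\min_ja_j>0$, and it equals $|a|$ when $\min_ja_j=0$. It is therefore positive on the simplex $\{|a|=1\}$, and the integral is finite.

Take $\gamma=0$ in (2.6). The Paley–Zygmund inequality gives $c_0,p_0>0$ such that $\mathbb P(\mu_\varepsilon(I)\ge c_0)\ge2p_0$ for all $\varepsilon$.

Now fix $0<\gamma<D$. By (2.6) there is $K$ such that, with probability at least $p_0$, the measure $\mu_\varepsilon$ has mass in $[c_0,K]$ and $\gamma$-energy at most $K$. With probability at least $p_0$, this holds for infinitely many $\varepsilon=1/n$. On that event, a weak limit point $\mu$ of these measures is non-zero and has finite $\gamma$-energy.

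On compact sets where $Y$ avoids the support of $\kappa$, we have $f_\varepsilon\to0$ uniformly. So $\mu$ is carried by $\mathcal C_k$, and Lemma 5.3 gives $\mathbb P(\dim_{\rm H}\mathcal C_k\ge\gamma)\ge p_0$. Since $p_0$ does not depend on $\gamma$, we may let $\gamma\uparrow D$. ∎

*Proof of Theorem 1.1.* If $D<0$, apply Lemma 2.3.

Suppose that $D=0$. By homogeneity and continuity, $|a|-\Phi(a)\ge0$ on the simplex $\{|a|=1\}$. This function must vanish somewhere on the simplex, since otherwise $D>0$. At a zero all $a_j$ are positive, because $\Phi(a)=1$. Rescale this point into $[1,\infty)^N$ and apply Lemma 2.4. This proves (i).

Parts (ii) and (iii) follow from Lemma 2.5, together with Lemma 2.3 applied along a minimizing sequence in (1.2). ∎

*Proof of Corollary 1.1.* Here $\Phi(a)=\Theta_k\min_ja_j$. Thus $D=N-\Theta_k$ if $\Theta_k\le N$, and $D=-\infty$ otherwise. This gives (i) and (ii).

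For (iii), choose a generic $L$ spanned by the columns of a $d\times k$ matrix $V$ whose top $k\times k$ block is the identity. The elements of $\mathcal N_L$ are the matrices $\Omega=VSV^*$ with $S=S^*$ and $\operatorname{tr}(SV^*V)=0$. Here $S$ is the top left block of $\Omega$.

Let $F=\{e:H_e>h\}$. The set $R$ of positions outside $F$ is symmetric and is closed under decreasing either index. If $(k,k)\in R$, then vanishing on $R$ forces $S=0$, so $\nu(F)=0$.

Suppose that $(k,k)\notin R$. If $(i,j)\in R$ and $j>k$, then $i<k$ and $R$ contains $(i,1),\dots,(i,k)$. Vanishing at these positions makes the $i$-th row of $S$ zero, which implies $\Omega_{ij}=0$. So $\Omega$ vanishes on $R$ if and only if $S$ vanishes on the part of $R$ in the top left block. The trace condition removes one more dimension, because it fails for $S=\operatorname{diag}(0,\dots,0,1)$.

In both cases, $\nu(F)$ is the number of coordinates of $F$ in the top left block other than $kk$. Integrating over $h$ proves (iii). ∎

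## 3. The real case: proof of Theorem 1.2

Let $\beta=1$. Call a set $B$ of positions *$k$-free* if there are real linear forms $v_1,\dots,v_d$ in $k$ variables such that the products $v_iv_j$, $ij\in B$, are linearly independent. The products are then independent for generic forms.

**Lemma 3.1.** *If $d\ge m+1$, a set of $m$ positions is a basis if and only if it is $k$-free.*

*Proof.* Let $L$ be the column space of a $d\times k$ matrix $V$ of rank $k$, with rows $v_i$. Then
$$
\mathcal N_L=\Big\{VSV^*:\ S=S^*,\ \sum_iv_iSv_i^*=0\Big\}.
$$
Identify the functional $S\mapsto v_iSv_j^*$ with the quadratic form $v_iv_j$. Then $B$ is a basis if and only if, for some $V$, the $m$ products indexed by $B$ and the form $\sum_iv_i^2$ span the $(m+1)$-dimensional space of quadratic forms. In particular, a basis is $k$-free.

Conversely, let $B$ be $k$-free. Since $d\ge m+1$, for generic forms the products indexed by $B$ are independent and the squares $v_i^2$ span all quadratic forms. Some square $v_l^2$ then lies outside the span of those products. Replacing $v_l$ by $2v_l$ preserves this span and adds $3v_l^2$ to $\sum_iv_i^2$. So for one of the two choices, $\sum_iv_i^2$ lies outside the span. ∎

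**Lemma 3.2.** *A set $B$ is $k$-free in each of the following cases:*

*(a) no two positions of $B$ share an index, and $|B|\le k(k+1)/2$;*

*(b) some index $i$ occurs in at most $k$ positions of $B$, and the other positions form a $(k-1)$-free set.*

*Proof.* In case (a), take $v_i=v_j$ for each $ij\in B$, and choose these forms to have independent squares.

In case (b), take generic forms and reduce a linear relation among the products modulo $v_i$. The other forms become generic forms in $k-1$ variables, so the coefficients of the positions not containing $i$ vanish. What remains is $v_i$ times a relation among at most $k$ generic linear forms. This relation is trivial. ∎

*Proof of Theorem 1.2.* A single position is $1$-free. By Lemma 3.2, a set of at most three positions is $2$-free if no index occurs in three of them. Indeed, apply (b) if some index occurs in two positions, and (a) otherwise. In particular, any two positions are $2$-free. Part (i) now follows from Lemma 3.1 and (1.3).

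For (ii), consider five positions. If four of them contain $i$, their products lie in the three-dimensional space of multiples of $v_i$, so the set is not $3$-free.

Otherwise, take an index that occurs in the largest number of positions. If it occurs in only one, use Lemma 3.2(a). If it occurs in two or three, the remaining positions are $2$-free by the previous paragraph's criterion for sets of at most three positions, and Lemma 3.2(b) applies. Lemma 3.1 and (1.3) give (ii).

For (iii), let $P$ be the $d\times(r+1)$ matrix with rows $c_i(1,q_i)$, where $c_i\in\mathbb R$ and $q_i\in\mathbb R^r$. If $P$ has full rank, then $L=\ker P^*$ has dimension $k$, and the space in (1.1) is
$$
\{\Omega:\ \Omega\text{ is supported in }F,\ \Omega P=0,\ \operatorname{tr}\Omega=0\}.\tag{3.1}
$$
Such matrices $P$ are dense, so some of them give generic $L$. The equations in (3.1) have coefficients in $\mathbb Z[c,q]$, so their rank is largest when the coordinates of $(c,q)$ are algebraically independent. For such $(c,q)$, the dimension of (3.1) is therefore $\nu(F)$.

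Put $\omega_{ij}=c_ic_j\Omega_{ij}$. The first two conditions in (3.1) say exactly that $\omega$ is a stress of $\Gamma$. The last one reads $\sum_ic_i^{-2}\omega_{ii}=0$. The space of stresses has a basis with entries in $\mathbb Q(q)$, and the numbers $c_i^{-2}$ are linearly independent over this field. So the last condition holds for all stresses if and only if they all have zero diagonal. This proves (iii).

For (iv), we first show that if $r\le2$ and $\sigma_r(\Gamma)>0$, then some stress has a non-zero diagonal entry. Take a non-zero stress $\omega$ supported on a minimal set of edges. This set is a single edge if $r=0$ and a cycle if $r=1$. If $r=2$ and it involves $v$ vertices, then it has at most $2v-2$ edges, because deleting an edge leaves no stress.

In each case some vertex $i$ meets between $1$ and $r+1$ of these edges. If $\omega_{ii}=0$, then $\sum_j\omega_{ij}(1,q_j)=0$ is a non-trivial relation among at most $r+1$ of the vectors $(1,q_j)$. This is impossible for generic points.

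Now let $\Gamma_h$ be the graph of edges with $H_{ij}>h$. If $\Gamma_h$ has an edge, then $\{e:H_e>h\}$ contains the diagonal. If it has none, then $\{e:H_e>h\}$ is contained in the diagonal, where $\nu=0$ by (iii). Hence
$$
\Theta_k=\int_0^1(\sigma_r(\Gamma_h)-1)_+\,dh .
$$
The graph $T$ is a basis of maximum weight in the rigidity matroid. By the greedy property, $\sigma_r(\Gamma_h)=|\Gamma_h\setminus T|$. Integrating $(|\Gamma_h\setminus T|-1)_+$ gives the stated sum. ∎

*Proof of Corollary 1.2.* We have $d-k-1=r$ and $0<H<H'<1$. The stresses of $K_{r+2}$ are the multiples of $zz^*$, where $z$ is the affine dependence among its $r+2$ points. This stress has a non-zero diagonal.

Stresses of a disjoint union form a direct sum. By Theorem 1.2(iii), the set $F$ of entries with index $H'$ therefore has $\nu(F)=\sigma_r(\Gamma)$. It follows that
$$
\Theta_k=mH+(H'-H)\sigma_r(\Gamma)=\frac{\sigma_r(\Gamma)+3/2}{b+2}.
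$$
This is less than one if and only if $\sigma_r(\Gamma)\le b$. By (5.1), that is equivalent to generic rigidity, and Corollary 1.1(i) applies. ∎

## 4. The complex case: proof of Theorem 1.3

Let $\beta=2$. For a complex $d\times k$ matrix $V$ with rows $v_i$, we regard each coordinate of $VSV^*$ as a real linear functional of the Hermitian matrix $S$.

**Lemma 4.1.** *If $d\ge k^2$, a set of $k^2-1$ coordinates is a basis if and only if the corresponding functionals are linearly independent for some $V$.*

*Proof.* The functionals $S\mapsto vSv^*$, $v\in\mathbb C^k$, span the $k^2$-dimensional dual space. So for generic $V$ the diagonal coordinates span it. Doubling a row of $V$ multiplies each coordinate functional by a positive number. With these two observations, the proof of Lemma 3.1 applies unchanged. ∎

*Proof of Theorem 1.3.* For (i), by Lemma 4.1 and (1.3) it suffices to make any three given coordinates independent when $k=2$.

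Suppose that no two of them share an index. Taking $v_j=v_i$ for a real part and $v_j=\iota v_i$ for an imaginary part turns each of them into $\pm vSv^*$, with its own vector $v$. Three such functionals can be chosen independent.

Otherwise, some index $i$ occurs in at least two of them. Take $v_i=(1,0)$ and write $v_j=(x_j,y_j)$ for $j\ne i$. Then
$$
v_iSv_i^*=S_{11},\qquad v_iSv_j^*=S_{11}\bar x_j+S_{12}\bar y_j .
$$
If both parts of the position $ij$ are among the three coordinates, take $v_j=(0,1)$. This gives $\operatorname{Re}S_{12}$ and $\pm\operatorname{Im}S_{12}$. Any other off-diagonal coordinate containing $i$ can be made equal to any of $S_{11}$, $\operatorname{Re}S_{12}$, $\operatorname{Im}S_{12}$ by the choice of its own $v_j$. So the coordinates containing $i$ are independent for some choice of the $v_j$, and hence for a generic choice.

These coordinates all vanish at $S=\operatorname{diag}(0,1)$. At most one coordinate remains, and for generic $v_j$ it does not vanish there. This proves (i).

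For (ii), suppose that $\Omega\in\mathcal N_L$ is real or purely imaginary. Its range is invariant under conjugation, so it lies in $L\cap\bar L$. This space is the complexification of a real subspace, whose dimension $p'$ is at least $p=(2k-d)_+$.

The purely imaginary elements of $\mathcal N_L$ correspond to the antisymmetric forms on that subspace, so they have dimension $p'(p'-1)/2$. The real elements correspond to the traceless symmetric forms, so they have dimension $(p'(p'+1)/2-1)_+$.

The value $p'=p$ is attained. In terms of the standard basis, let $L$ be spanned by $\mathbf e_{2i-1}+\iota\mathbf e_{2i}$ for $i\le\min(k,d-k)$, together with $p$ further standard basis vectors. Thus $\nu$ equals $p(p-1)/2$ on the set of imaginary coordinates and $(p(p+1)/2-1)_+$ on its complement. Since $\nu(E)=k^2-1$, the definition of $\Theta_k$ gives (ii). ∎

## 5. Appendix

### 5.1. Semi-algebraic sets and rigidity

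We use the $C^1$ cell decomposition in the following form [6, Chapter 3, (2.7), and Chapter 7, (3.2)].

**Lemma 5.1.** *Fix an order on $E$. Every semi-algebraic subset of $\mathbb R^E$ is a finite union of sets*
$$
\{x:\ x_{E\setminus B}\in O,\ x_e=g_e(x_{E\setminus B})\text{ for }e\in B\}.
$$
*Here $B\subset E$, the set $O\subset\mathbb R^{E\setminus B}$ is open and non-empty, and each $g_e$ is a $C^1$ function on $O$ that depends only on coordinates preceding $e$.*

The graphs with $\sigma_r=0$ are the independent sets of the *rigidity matroid* on the edges of $K_d$. In this matroid, a graph $\Gamma$ with $\ell$ edges has rank $\ell-\sigma_r(\Gamma)$. For $r=0$ the only basis is empty, and for $r=1$ the bases are the spanning trees. For $r=2$, by the theorem of Pollaczek-Geiringer and Laman [13], the bases are the *Laman graphs*. These have $2d-3$ edges, and any $v\ge2$ of their vertices span at most $2v-3$ edges.

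A graph is *generically rigid* in $\mathbb R^r$ if, starting from a generic placement, every continuous motion that preserves the edge lengths preserves all distances. By Asimow and Roth [1], a graph with $v\ge r+1$ vertices and $\ell$ edges satisfies
$$
\sigma_r(\Gamma)\ge\ell-rv+\binom{r+1}2,\tag{5.1}
$$
with equality if and only if it is generically rigid.

### 5.2. Gaussian estimates and Hausdorff dimension

The first estimate below follows from Dudley's entropy bound and Gaussian concentration. The second is Talagrand's small ball estimate. See [20, Lemmas 2.1 and 2.2].

**Lemma 5.2.** *Let $\zeta$ be a centered continuous Gaussian process on a compact interval $J$. Suppose that, in its canonical metric, $J$ has diameter at most $K$ and can be covered by $K\varepsilon^{-q}$ balls of radius $\varepsilon$ for each $0<\varepsilon\le1$. Then, for $p\ge1$ and $\eta>0$,*
$$
\mathbb E[(\operatorname{osc}_J\zeta)^p]\le C(K,q,p),\qquad\mathbb P(\operatorname{osc}_J\zeta\le\eta)\ge c(K,q,\eta)>0.
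$$

**Lemma 5.3** (Frostman; see [8, Chapter 4]). *If a Borel set in $\mathbb R^N$ carries a non-zero finite measure $\mu$ with finite $\gamma$-energy $\iint\|s-t\|^{-\gamma}\mu(ds)\mu(dt)$, then its Hausdorff dimension is at least $\gamma$.*
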